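# The Exact Phase Boundary of Number Partitioning into Groups of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k\ge3$. Take $N$ uniform random integers from $\{1,\dots,A\}$, with $A\gg\sqrt N$ and total divisible by $N/k$. We prove that, with probability tending to one, they can be divided into groups of $k$ with equal sums unless some number lies in no group of the correct sum. This determines the phase boundary and its scaling function: for $k=3$ and $N^2/4A=\ln N-\ln\ln N+\tau$, the probability of a perfect partition tends to $\exp(-e^{-\tau})$. We also find the entropy to leading order and, for uniform real numbers, the limit law of the ground state energy.

---

Random instances of a hard problem often pass from solvable to unsolvable within a narrow range of some parameter. A theory of such a transition should say where it lies, how it is rounded at finite size, and what obstructs the solutions. This letter answers these questions for the strongly NP-complete form of number partitioning.

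Fix $k\ge3$, write $r=k-1$, and let $N=km$. The items $a_1,\dots,a_N$ are to be divided into $m$ parts of $k$ items each. The energy of a partition is

$$\max_{\text{parts }e}\Big|\sum_{i\in e}a_i-T\Big|,\qquad T=\frac1m\sum_{i=1}^Na_i ,$$

and its minimum is $E_0$. A partition of energy zero is *perfect*. For $k=3$, deciding whether one exists is the problem 3-PARTITION [1].

For partitions into two sets, Gent and Walsh [2] observed a transition numerically. Mertens [3] located it at $A\asymp2^N/\sqrt N$, where the entropy vanishes, and computed the typical ground state energy. Borgs, Chayes and Pittel [4] gave a rigorous analysis. Fixed numbers of parts beyond two are studied in [5–7]. Mertens tied the transition to pseudo-polynomiality, in contrast to problems that stay hard for small numbers. Our problem is of the latter kind, and we know of no published determination of its phase boundary.

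A perfect partition is a perfect matching in the hypergraph of $k$-sets with sum $T$. With independent edges this is Shamir's problem. Johansson, Kahn and Vu [8] found the order of its threshold, and Kahn [9] showed that isolated vertices are the only likely obstruction. Those proofs rest on the independence of the edges, whereas here $N$ numbers determine all of them. The closest arithmetic result is due to Müyesser and Pokrovskiy [10], who match three random subsets of density at least $n^{-1/10^{100}}$ in a group of order $n$. Our boundary for $k=3$ has density $N/A\asymp\sqrt{\ln A/A}$.

We consider two ensembles.

- In the *integer ensemble*, the $a_i$ are independent and uniform on $\{1,\dots,A\}$, conditioned on $T$ being an integer, and $A/\sqrt N\to\infty$. A $k$-set is *admissible* if its sum is $T$. Put $p=1/A$.
- In the *real ensemble*, the $a_i$ are independent and uniform on $[0,1]$. Given a tolerance $E=E(N)>0$, a $k$-set is admissible if its sum is within $E$ of $T$. Put $p=2E$.

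An instance is *solvable* if it has a partition into admissible sets. An item is *isolated* if it lies in no admissible set. Let $f$ be the density of a sum of $r$ independent uniform variables on $[-\frac12,\frac12]$, and put

$$\lambda=\frac{p\,N^r f(1/2)}{r!},\qquad c_k=\frac{2f(1/2)}{|f'(1/2)|}.$$

The control parameter $\lambda$ is essentially the mean number of admissible sets containing an item at either end of the range. One has $c_3=c_4=1$. "Whp" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *In both ensembles, whp an instance is solvable if and only if no item is isolated. If $\lambda-\ln N+\ln\ln N\to\tau\in[-\infty,\infty]$, then*

$$\mathbb P(\text{solvable})\longrightarrow\exp(-c_ke^{-\tau}).\tag1$$

In the real ensemble, solvability means $E_0\le E$. So (1) says that

$$\frac{2f(1/2)}{r!}\,N^rE_0-\ln N+\ln\ln N-\ln c_k\tag2$$

converges to a standard Gumbel variable. For $k=3$ we get $E_0\sim2\ln N/N^2$, and the integer boundary is $A\sim N^2/(4\ln N)$.

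**Theorem 2.** *In the integer ensemble, whp the number $Z$ of perfect partitions either is zero or satisfies $\ln Z=(1+o(1))\frac Nk\ln\lambda$.*

We first count isolated items. We then cover all but $o(N)$ items and absorb the rest, following the general plan of [11]. The new ingredient is the absorber, Lemmas 5 and 6. It is a family of configurations, each of which accepts almost every input and afterwards still belongs to the family. Its construction uses the entropy idea of [8] and the posterior of a planted solution, as in [12].

Constants $c,C>0$ may depend on $k$ and on constants fixed earlier. A statement proved for every fixed $\eta>0$ is also used with $\eta\to0$ slowly.

To begin, put $x_i=(a_i-T/k)/A$ for integers and $x_i=a_i-T/k$ for reals. The $x_i$ range over an interval of length about one, whose centre is $O(N^{-1/2})$ in probability. Conditioning on divisibility does not change this, since the mass function of $\sum a_i$ is unimodal with maximum $o(1/m)$. We fix such a $T$.

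In the *free model* the $x_i$ are independent and uniform. The *true model* is the free model conditioned on $\sum x_i=0$. By the local limit theorem, the density of a sum of $n$ free items is Gaussian up to an error $O(1/n)$. For integers this refers to $A$ times the mass function, uniformly in $A$. Hence, if we omit $n\ge N/\ln^2N$ items, the true law of the others has a density $\varphi(s)$ relative to the free law, depending only on their sum $s$, with

$$\varphi\le C\sqrt{N/n},\qquad\varphi(s+O(1))=\varphi(s)+o(1).\tag3$$

If $\lambda\ge4\ln N$, we restrict admissibility so that $2\ln N\le\lambda\le4\ln N$. For reals we decrease $E$. For integers we give the items independent uniform *tags* in $\mathbb Z_q$, where $q=\lfloor\lambda/(2\ln N)\rfloor$, and require the tags of an admissible set to sum to zero. This divides $p$ and $\lambda$ by $q$. In all other cases $q=1$. The final partition is allowed to ignore the tags.

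An $r$-set *completes* a possible item if together they are admissible. Two possible items are *separated* if they differ in value or tag (integers), or by more than $2E$ (reals). No $r$-set completes both.

**Lemma 1.** *Fix boundedly many pairwise separated values. Among $\Theta(N)$ free items, let $Y$ count the $r$-sets that complete one of them, and let $\nu=\mathbb EY$. Then $\mathbb P(Y=0)=(1+O(N^{-1/4}))e^{-\nu}$. If $\nu\ge\frac12\ln N$, then $\mathbb P(Y\le\nu/500)\le e^{-0.98\nu}$.*

*Proof.* Sandwich the items between Poisson samples whose mean sizes differ from their number by factors $1\pm N^{-1/3}$. This fails with probability $e^{-cN^{1/3}}$ and changes $\nu$ by $O(N^{-1/4})$. The expected number of pairs of distinct overlapping $r$-sets counted by $Y$ is $O(N^{2r-1}p^2)=O(\ln^2N/N)$. A Poisson sample is a limit of binomial random subsets, so the inequalities of Harris and Janson [13, Section 2.2] give both claims. ∎

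**Lemma 2.** *The probability that no item is isolated has the limit (1).*

*Proof.* If $\lambda>1.5\ln N$, apply Lemma 1 to all but a small fixed fraction of the items and use (3). A given item is then isolated with probability at most $N^{-1.3}$, which suffices.

Let $\lambda\le1.5\ln N$. Set aside a buffer of $\lceil N/\ln^2N\rceil$ items, and let $X$ count the other items that are isolated once the buffer is deleted. Fix a set $F$ of $j$ items outside the buffer. Let $\omega$ be the measure of the set of values completed by no $r$-set avoiding $F$ and the buffer. In the free model, Lemma 1 and Laplace's method give

$$N\,\mathbb E\omega\sim N\int_{-1/2}^{1/2}e^{-\lambda f(y)/f(1/2)}\,dy\longrightarrow c_ke^{-\tau},$$

and $\mathbb E\omega\ge ce^{-\lambda}/\ln N$.

Apply Lemma 1 to $i$ independent values. A value that is not separated from an earlier one contributes a factor $O(p)$ in place of $O(e^{-\lambda})$, and $pe^\lambda\le N^{-1/2+o(1)}$. Thus $\mathbb E\omega^i=(1+O(N^{-1/4}))(\mathbb E\omega)^i$ for every fixed $i$. In particular,

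$$\mathbb E\,|\omega^j-(\mathbb E\omega)^j|=O(N^{-1/8})(\mathbb E\omega)^j .$$

By (3), the true probability that all values of $F$ are uncompleted is $(1+o(1))(\mathbb E\omega)^j$.

We must discard the cases in which, in addition, an admissible set avoiding the buffer contains two items of $F$. Condition on that set and apply Lemma 1 to the remaining items. For separated values, these cases have relative weight at most $N^{k-2+o(1)}p=o(1)$. So the $j$th factorial moment of $X$ is asymptotic to $(N\mathbb E\omega)^j$. Therefore $X$ is asymptotically Poisson for finite $\tau$, whp zero for $\tau=\infty$, and whp positive for $\tau=-\infty$.

Now condition on the items outside the buffer. By the local limit theorem, the maximal joint density of any $k$ buffer items is bounded in probability. A given item counted by $X$ therefore stays isolated whp, since the expected number of its new admissible sets is of order $\lambda/\ln^2N$. By exchangeability, the expected number of isolated items in the buffer is $o(\mathbb EX)$. ∎

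It remains to construct a partition when no item is isolated. We may assume $\ln N-2\ln\ln N\le\lambda\le4\ln N$.

We work with discrete values $v_i$. For integers, put $v_i=Ax_i$ and $R=A/2$. For reals, round $kx_i/E$ to the nearest integer $v_i$, and put $R=k/(2E)$. The values lie in a coset $\Lambda$ of $\mathbb Z$ with $k\Lambda\subset\mathbb Z$. Apart from the two end values, they are uniform in the free model on a range with endpoints $\pm(1+o(1))R$. Here $R\to\infty$ and $R\le CN^r/\ln N$.

The *code* of an item is its value together with its tag. A $k$-set is *exact* if its codes sum to zero. Exact sets are admissible, and admissible sets have only $O(1)$ possible code sums. For reals, sets with $|\sum v_i|\le1$ are admissible too. The total of all $v_i$ is zero for integers. For reals it is whp $o(N)$, by (3) applied to the rounding errors in each half of the items.

The conditioning multiplies the probability of any sequence of codes by at most $CR\sqrt N$, except possibly in the negligible case that all values are end values. Hence

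$$\text{an event about the codes that has free probability }O(N^{-2k})\text{ has true probability }o(1).\tag4$$

**Lemma 3.** *Take $n$ independent elements of an abelian group, with all atoms at most $d/n^r$, where $d\to\infty$ and $d\le\sqrt n$. Suppose that sums of at most $k$ elements have at most $n^k$ possible values. There is a constant $\mu$, and for each $\eta>0$ a $\delta>0$, such that with probability $1-O(n^{-2k})$ the following hold for every $s$.*

*(a) At most $\mu$ sets of size at most $k-2$ have sum $s$.*

*(b) Every set $S$ of at most $\delta n$ elements is met in two or more elements by at most $\eta d|S|$ of the $k$-sets with sum $s$.*

*Proof.* Part (a) follows as in [14]. There are $j$ disjoint nonempty sets of this kind with probability at most $(kn^{-1/2})^j$. By the sunflower lemma, a large family with a common sum yields many disjoint sets with a common sum.

For (b), fix $s$, assume (a), and first count the $k$-sets inside $S$. If there are more than $\eta d|S|$, pass to a subset of minimum degree at least $\eta d$. Its size $j$ is at least $\eta d/\mu$. Each of its elements lies in at least $\eta d/(r\mu)$ sets that are otherwise disjoint.

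Select each element with probability $Cd^{-1/r}$, with $C$ large. With positive probability, at most $2Cjd^{-1/r}$ elements are selected, and at least $3j/4$ others are each $s$ minus a sum of $r$ selected ones. Such a configuration exists with probability at most

$$\Big(\frac{3en}{j}\Big)^j\Big(\frac{2Cj}{n}\Big)^{3rj/4}\le\Big(\frac{C'j}{n}\Big)^{j/2}.$$

For small $\delta$, the sum over $\eta d/\mu\le j\le\delta n$ is smaller than any power of $n$.

Next call a $k$-set with sum $s$ *crossing* if it has at least two elements in $S$ and at least one outside. By (a) we may assume $j=|S|\ge\eta d/\mu$. Given the values on $S$, the expected number of crossing sets is at most $dj^2/n$.

Suppose that at least $\eta dj$ crossing sets use each outside element at most $\lfloor\eta d/6k\rfloor$ times. They yield at least $(\eta dj/2)^{3j}$ sequences of $3j$ sets with disjoint outside parts. By Markov's inequality, this has probability at most $(2j/\eta n)^{3j}$, which survives the union bound over $S$ and $s$.

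So a maximal family obeying this usage bound has fewer than $\eta dj$ members, and it saturates at most $7k^2j$ outside elements. Add these elements to $S$. Every crossing set not in the family gains an element in $S$. After $k-2$ rounds, each set that we must count belongs to one of the maximal families or lies inside the enlarged $S$. The total is at most $C\eta dj$, with $C$ depending only on $k$. Rescale $\eta$ and $\delta$. ∎

By (4), Lemma 3 holds whp for our codes, with $d\asymp\ln N$. In particular, whp:

- **(R1)** Every code sum is attained by at most $\mu$ sets of size at most $k-2$.
- **(R2)** Every code sum is attained by at most $\Delta=C\ln N$ sets of size $r$.

For (R2), note that $j$ disjoint $r$-sets with a given sum exist with probability at most $(C\ln N)^j/j!$. By (R1), each such set meets at most $r\mu$ others.

**Lemma 4.** *Whp the following holds. Let $U$ be a set of $o(N)$ items, each with a list of admissible sets that contain it and no other item of $U$. Then one can delete $o(\ln N)$ sets from each list so that every item outside $U$ lies in $o(\ln N)$ of the remaining sets.*

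*Proof.* Let $S$ consist of $U$ and the items lying in more than $\eta\ln N$ listed sets. By (R2), $|S|=o(N)$. By Lemma 3(b), we can order $S$ so that each item lies in at most $\eta\ln N$ admissible sets containing a later item of $S$. Delete these sets from the list of each $u\in U$. A remaining set through an item of $S\setminus U$ is on the list of a later item, so there are at most $\eta\ln N$ of them. ∎

We turn to the absorber. In a zero-sum $k$-tuple, call the first entry the *head* and the others the *tails*. Put

$$b=kr^2,\qquad\rho=R/r^2,\qquad I=\Lambda\cap[-1.4\rho,1.4\rho],\qquad\ell=|I|,\qquad n=\big\lceil(\ell\sqrt{\ln\ell})^{1/r}\big\rceil .$$

Then $n=o(N)$, while $d=n^r/\ell\to\infty$.

A *state* consists of a multiset of $n$ heads and a multiset of $rn$ tails, called the *pool*, which can be assembled into $n$ zero-sum $k$-tuples. A *planted state* on $I$ is obtained from $n$ tuples with independent uniform tails in $I$. For a $b$-tuple $h$, let $z(h)$ list the negatives of the sums of its $kr$ consecutive groups of $r$ entries.

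Add $j\ge r$ independent uniform values $h=(h_1,\dots,h_j)$ from $I$ to a planted pool, and shuffle. Let $\mathcal D$ consist of the shuffled list and the heads. For any variable $Y$, write $\pi(Y|\mathcal D)$ for the conditional probability of the value that $Y$ actually takes. The symbol $O_P$ denotes a bound in probability.

**Lemma 5.** *For $j=b$ we have $\pi(z(h)|\mathcal D)=O_P(\ell^{\,1-kr})$.*

*Proof.* Let $J=(J_1,\dots,J_j)$ be the positions of $h$ in the shuffled list.

First let $j=r$. The sum of $h$ is determined by $\mathcal D$, so $h$ plays the same role as the $n$ planted groups of tails. Given $\mathcal D$, the shuffle has entropy at least $\ln(rn+r)!-n\ln(r\ell)$. Subadditivity over the $n+1$ groups gives

$$\mathbb E\ln\big(d\,\pi(J|\mathcal D)\big)\le C .$$

The expected number of $r$-tuples of positions with the same sum as $h$ is $O(d)$. Hence $\mathbb P(d\,\pi(J|\mathcal D)\le t)\le Ct$ for all $t>0$. Together these bounds give $\mathbb E\,|\ln(d\,\pi(J|\mathcal D))|\le C$.

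Now let $j=k$, and put $w(i)=\mathbb P(J_1=i|\mathcal D)$. By symmetry this is the conditional law of each $J_a$. Revealing $J_a$ and deleting that position gives the case $j=r$. So for every $\epsilon>0$ there is a $K>1$ such that, with probability at least $1-\epsilon$,

$$K^{-1}\le\frac{d\,\pi(J|\mathcal D)}{w(J_a)}\le K\qquad(a=1,\dots,k).\tag5$$

Cut the real line into intervals of length $t=2\ln K/\epsilon$, with a random offset. Group the positions into classes according to the interval containing $\ln w(i)$. Given (5), all $J_a$ lie in one class except with probability $\epsilon$.

All candidates for $J$ have the same sum. By Lemma 3(b), whp every class $S$ with $|S|\le\delta n$ contains at most $\eta d|S|$ candidates. Those that satisfy (5) have total conditional probability at most $\eta Ke^tw(S)$. Choose $\eta=\epsilon/(Ke^t)$ and sum over the classes. With probability at least $1-3\epsilon-o(1)$, the class of $J_1$ has more than $\delta n$ positions, and then $w(J_1)\le e^t/(\delta n)$. Thus $\pi(J_1|\mathcal D)=O_P(1/n)$.

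The same bound holds for $j>k$, because

$$\mathbb E\,\frac{\pi(J_1|\mathcal D)}{\pi(J_1|\mathcal D,J_{k+1},\dots,J_j)}\le1 .$$

For $j=b$, the chain rule now gives $\pi(J|\mathcal D)=O_P(n^{r-b}/d)=O_P(\ell/n^b)$. Given $z(h)$ as well, each of the $kr$ groups has $O_P(d)$ candidates, so $1/\pi(J|\mathcal D,z(h))=O_P(d^{kr})$. The product of these two bounds is $O_P(\ell^{\,1-kr})$. ∎

**Lemma 6.** *For $\alpha,\epsilon\in(0,1)$ there is a $\beta>0$ with the following property. For large $R$ there are a translate $I'\subset\Lambda$ of $I$, by at most $0.02\rho$, and a family $\mathcal G$ of states with pools in $I'$, such that:*

*(a) A planted state on $I'$ lies in $\mathcal G$ with probability at least $1-\epsilon$.*

*(b) Every state in $\mathcal G$ accepts all but a fraction $\alpha$ of the zero-sum tuples $h\in I'^b$.*

*Here a state accepts $h$ if, after $h$ is added to its pool, the $b$-tuples $h'$ whose removal leaves a state in $\mathcal G$ give at least $\beta R^{kr-1}$ distinct vectors $z(h')$.*

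*Proof.* Call an outcome in Lemma 5 *heavy* if $\pi(z(h)|\mathcal D)>K\ell^{\,1-kr}$. With probability bounded below, the sum of $h$ is $bs$ for an integer $|s|\le0.02\rho$. For large $K$ we can therefore fix such an $s$, conditionally on which heavy outcomes have probability at most $\epsilon'=\alpha\epsilon/3$. This conditioning does not alter $\pi$, since $\mathcal D$ determines $s$. Translate all tails and $h$ by $-s$, and all heads by $rs$. The state is now planted on $I'=I-s$, and $h$ is an independent uniform zero-sum tuple.

Form a weighted bipartite multigraph. Its left nodes are the states, and its right nodes are the states with $b$ values added to the pool. Each pair (state, $h$) is an edge, weighted by its probability. By symmetry, conditioning on the right node gives the same law of $h$ as conditioning on $\mathcal D$.

Delete the heavy edges. Then repeatedly delete any left node that has lost more than a fraction $\alpha$ of its weight, and any right node that retains less than a fraction $\alpha/4$. Let $u$ and $w$ be the total original weights of the deleted left and right nodes. Accounting for the edges that a node had lost when it was deleted gives

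$$\alpha u\le\epsilon'+\tfrac\alpha4w,\qquad\big(1-\tfrac\alpha4\big)w\le\epsilon'+u .$$

Hence $u\le3\epsilon'/\alpha=\epsilon$. Let $\mathcal G$ be the set of surviving left nodes. This proves (a).

A surviving state keeps the edges of all but a fraction $\alpha$ of the tuples $h$. Each such edge leads to a right node at which a fraction at least $\alpha/4$ of the weight leads back to $\mathcal G$ along edges that are not heavy. These edges carry at least $\alpha\ell^{\,kr-1}/(4K)$ distinct vectors $z(h')$. ∎

Call a value $v$ *good* for a state in $\mathcal G$ if at most $\sqrt\alpha\,R^{b-2}$ zero-sum tuples in $I'^b$ with first entry $v$ are not accepted. At most $\sqrt\alpha\,R$ values are not good.

To run the absorbers we need a supply of zero-sum tuples. Let $\mathcal H$ be the set of zero-sum $k$-tuples in $\Lambda\cap[-0.97R,0.97R]$, so that $|\mathcal H|\asymp R^r$. Put $g_0=r^2(b+k)$, and let $\alpha$ be sufficiently small.

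**Lemma 7.** *Take a sample of $\Theta(N)$ independent uniform elements of $\mathcal H$, and an independent list of at most $N$ values. Consider all states in $\mathcal G$ formed from entries of the sample and the list. Whp each of the following requests can be met in $cN$ ways that use disjoint sets of sample tuples.*

*(a) Given an integer $|s|\le1.1R$, find $k$ tuples whose heads sum to $s$.*

*(b) Given a state and an $h$ that it accepts, find $k$ tuples whose heads sum to zero and whose tails, suitably ordered, form one of the vectors $z(h')$ of Lemma 6.*

*(c) Let $g\le g_0$ be a positive multiple of $b$. Take $g$ states, and values $v_1,\dots,v_g\in\Lambda\cap[-1.2\rho,1.2\rho]$ with sum zero that are good for all of them. Find tuples whose entries can be distributed, with none left over, so as to extend each $v_i$ to a zero-sum $b$-tuple accepted by the $i$th state.*

*Proof.* We use one criterion for all three requests. Let $\mathcal F\subset\mathcal H^t$ be nonempty, with $t$ bounded. Suppose that prescribing any $y\ge1$ of the $t$ tuples retains at most a fraction

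$$CR^{\,u-ry}\quad\text{of }\mathcal F,\qquad\text{for some integer }u\ge0\text{ with }ru<y.\tag6$$

Split the sample into $t$ equal groups. Let $X$ count the occurrences of $\mathcal F$ whose $i$th tuple comes from the $i$th group. Let $X_2$ count the ordered pairs of overlapping occurrences, equal ones included. Since $R^u\le N^{y-1}$, condition (6) gives $\mathbb EX_2\le C(\mathbb EX)^2/N$.

By Turán's theorem there are at least $X^2/X_2$ disjoint occurrences. By Cauchy–Schwarz, this quantity has mean at least $cN$. The maximum number of disjoint occurrences changes by at most one when one tuple changes. It is therefore at least $cN/2$, except with probability $e^{-c'N}$.

There are $e^{o(N)}$ choices of the positions that define the states, because $n=o(N)$. For each choice, condition on the list and on the $o(N)$ tuples involved, and use the rest of the sample. There are only polynomially many choices of $s$, $h$ and the $v_i$. So it suffices to check (6) for each request.

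In (a) there are $\Theta(R^{kr-1})$ solutions. Condition (6) holds with $u=0$ for $y<k$, and with $u=1$ for $y=k$.

In (b), each vector $z(h')$ has sum zero and entries of size at most $1.42R/r$. Sort its entries and deal them cyclically into $k$ groups. The group sums differ by at most $2.84R/r$ and total zero, so each has size at most $2.84R/k<0.97R$. Each $z(h')$ thus gives a solution in $\mathcal H^k$, and each solution arises at most $(kr)!$ times. These solutions form a positive fraction of those in (a) with $s=0$, and (6) follows.

In (c), order the $v_i$ so that all partial sums have size at most $1.2\rho$, and place them on a cycle of $g$ nodes. Take $b-1$ partitions of the cycle into arcs of $k$ nodes, alternating between a fixed partition and its rotation by one step. This gives a hypergraph with $t=(b-1)g/k$ arcs, counted with multiplicity.

A *labelling* assigns to each arc a zero-sum tuple in $\Lambda\cap[-1.3\rho,1.3\rho]$, one entry per node, so that the entries at node $i$ sum to $-v_i$. For a real-valued solution, route the $i$th partial sum from node $i$ to node $i+1$, using a different arc for each $i$. Round each tuple to a zero-sum tuple in $\Lambda$, and correct the bounded integer errors at the nodes by routing again. Adding small integer solutions of the homogeneous equations shows that there are $\Theta(R^{rt-g+1})$ labellings.

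The hypergraph stays connected when a node is deleted. So prescribing the entries at one node retains a fraction $O(R^{2-b})$ of the labellings. Since the $v_i$ are good, all but a fraction $O(\sqrt\alpha)\le\frac12$ of the labellings are accepted at every node. Let $\mathcal F$ consist of these.

If deleting $y$ arcs leaves $u+1$ components, then prescribing those arcs retains a fraction $O(R^{u-ry})$. The hypergraph contains $\lfloor(b-1)/2\rfloor>r^2$ arc-disjoint connected spanning subhypergraphs, and each must have lost at least $u/r$ arcs. Hence $y>ru$, which is (6). ∎

We must now find such samples inside the instance. Fix a small $\gamma>0$. Split the indices into three *reservoirs* $I_1,I_2,I_3$ of size $\lfloor\gamma N\rfloor$ and a main part $I_0$.

In each reservoir, consider the exact sets whose values, in index order, lie in $\mathcal H$. Choose a matching $M_i$ of them with probability $\Delta^{-|M_i|}/Z_i$, where $Z_i$ is the normalizing partition function. The members of these matchings are the *blocks*. The blocks of $M_1$ will form the absorbers, those of $M_2$ will cover leftover items, and those of $M_3$ will serve Lemma 7.

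Whp each $M_i$ has linear size. Indeed, by Chebyshev's inequality and (3), there are at least $c_1N\Delta$ sets to choose from, and their degrees are at most $\Delta$. Greedy counting gives at least $(k\Delta)^j$ matchings of size $j=\lfloor c_1N/2k\rfloor$, so $Z_i\ge k^j$. Matchings of size at most $\kappa N$ have total weight at most $\sum_{i\le\kappa N}\binom Ni$, which is $o(k^j)$ for small $\kappa$.

Call an item *low* if fewer than $(\ln N)/1000$ admissible sets consist of it and $r$ items of $I_0$.

**Lemma 8.** *Whp there are at most $N^{0.2}$ low items, and no two are joined by a chain of at most six successively intersecting admissible sets. Moreover, whp:*

- **(R3)** *Every code sum is attained by at most $C$ sets of size $r$ that contain a low item.*

*Proof.* In the free model, condition on boundedly many items, of which $j$ specified ones are pairwise separated. For small $\gamma$, Lemma 1 shows that these $j$ are all low with probability at most $N^{-0.9j}$. Each event counted below involves only $I_0$ and boundedly many other items, so (3) transfers its probability up to a constant.

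The expected number of low items is $O(N^{0.1})$. The expected number of low pairs that are not separated is $O(N^{1.1}p)=o(1)$. In a shortest chain every set contains a new item, so the expected number of chains is at most $N(C\ln N)^6$. Multiplying by $N^{-1.8}$ proves the assertion about chains.

Finally, $j$ disjoint $r$-sets with a given code sum, containing separated low items, exist with probability $O((N^{-0.9}\ln N)^j)$. Take $j$ large, sum over the code sums, and use (R1). ∎

Let $L$ be the set of low items outside the blocks. Only items of $L$ can be isolated. If none is, choose for each $u\in L$ a uniformly random admissible set $e_u$ containing $u$. A block is *broken* if it meets some $e_u$. Call a collection of items *regular* if it satisfies (R1)–(R3).

**Lemma 9.** *In the true model, condition on the matchings, on $L$ and the sets $e_u$, on the rounding errors, and on all items outside an unbroken block $e$. If those items are regular, then any two exact code tuples with values in $\mathcal H$ have conditional probabilities on $e$ within a constant factor $K$. The same holds in the free model for a single reservoir, without the sets $e_u$ and (R3).*

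*Proof.* Changing the codes on $e$ preserves the total sum. It also preserves $L$ and the admissibility of every $e_u$. The conditional probability is therefore proportional to

$$\frac1{Z_i}\prod_{u\in L}\frac1{\deg u},$$

where $\deg u$ counts the admissible sets containing $u$. Compare each factor with its value when the items of $e$ are deleted.

By (R1) and (R2), each item of $e$ lies in at most $2\Delta$ exact sets, whatever the codes on $e$ are. So restoring $e$ multiplies $Z_i$ by a factor in $[1,3^k]$. By (R1) and (R3), restoring $e$ increases $\sum_{u\in L}\deg u$ by $O(1)$. Each degree is already at least one, because of $e_u$. Thus the product changes by a bounded factor. ∎

Lemma 9 lets us extract exactly independent samples by Doeblin's splitting. Given the index sets on which we conditioned, reveal the codes of the unbroken blocks of one reservoir in order. By Doob's maximal inequality, whp the conditional probability of regularity stays above $\frac12$ throughout. The law of the next block then dominates $1/(2K)$ times the uniform law. Retain the block with probability equal to the ratio of the latter measure to the former. Whp the retained blocks contain a sample of $\Theta(N)$ independent uniform tuples, where we continue with artificial tuples if the domination ever fails.

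For $M_1$ we do this in the true model, after choosing the $e_u$. The sample tuples with all tails in $I'$ supply $g_0$ disjoint planted states, the *absorbers*. They all lie in $\mathcal G$ except with probability $g_0\epsilon+o(1)$.

For $M_3$ we use the retention rule of the free model, which looks only at $I_3$. Lemma 7 applies, with the values on $I_1\cup I_2$ as the independent list. By (3), its conclusion holds whp in the true model. Given the index sets, neither retention rule looks at the codes in $M_2$.

Call a block of $M_2$ *usable* if its head has size at most $1.1R/r$ and its tails have size at most $1.2\rho$. An *option* for a code is a set of $r$ usable blocks whose heads form an exact set with that code. Put $D=\lfloor c_2\ln N\rfloor$ with $c_2$ small. A code, or an item with that code, is *rich* if it has $3D$ disjoint options, and *poor* otherwise.

**Lemma 10.** *Whp only $o(N)$ items outside the blocks of $M_2$ are poor. Whp every code sum is attained by only $o(\ln N)$ of the $r$-subsets of $I_0$ that contain a poor item.*

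*Proof.* Work in the free model and, for this proof only, extract a sample from $M_2$. Each code of size at most $1.1R/r$ is the head of a usable sample tuple with probability $\Theta(p)$ per tuple. So any given code has $\Theta(\ln N)$ options in expectation, with variance $O(\ln N)$. By Chebyshev's inequality and (R1), whp the poor codes have measure $o(1)$.

Items outside $I_2$ are independent of the set of poor codes. An unmatched item of $I_2$, given $M_2$ and the other items, has bounded density by the comparison of partition functions above. This proves the first claim.

For the second, the expected number of such $r$-sets with a given sum is $o(\ln N)$. The probability of $\eta\ln N$ disjoint ones is then smaller than any power of $N$, and we conclude as for (R2). Each of these events can be split into events that omit $I_0$ or $I_1$, so (3) applies. ∎

Let $W$ be the set of reservoir items in no block. For use in Theorem 2, *mark* each $k$-set of indices independently with probability $\vartheta=\ln\ln N/\ln N$.

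**Lemma 11.** *Whp all but $o(N)$ items of $I_0\cup W$ are covered by disjoint marked exact sets inside $I_0\cup W$.*

*Proof.* We use the Frankl–Rödl–Pippenger theorem in Kahn's form [15]. It states that if a $k$-uniform hypergraph has a fractional matching in which the total weight on any pair of vertices is $o(1)$, then it has a matching of size at least $1-o(1)$ times the total weight.

Measure values in units of $R$. Call a function a *profile* if it is the sum of the $k$ marginal densities of a finite measure on zero-sum $k$-tuples. Nonnegative mixtures of profiles are profiles.

On the hexagon $x+y+z=0$, $|x|,|y|,|z|\le t$, the weight $|x|+|y|+|z|$ has the constant marginal $2t^2$. So for $t\le1$, both $\mathbf 1_{[-t,t]}$ and $\mathbf 1_{[-1,1]}-t^2\mathbf 1_{[-t,t]}$ are common marginals of zero-sum triples. Being even, they are also common marginals of zero-sum pairs. Joining pairs and at most one triple shows that both are profiles.

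Let $\xi$ be uniform on the zero-sum $r$-tuples in $[-\frac1{2r},\frac1{2r}]^r$, and let $\chi$ be its marginal density. We join an item of $W$ with value $u$ to $r$ items of $I_0$ with values distributed as $-u/r+\xi$. The resulting demand on $I_0$ is $r\sum_{u\in W}\chi(\cdot+u/r)$. If the sum ran over all reservoir items, it would whp be within $o(N)$ in $L^1$ of $3\gamma rN\psi$, where $\psi$ is the convolution of $\chi$ with the uniform density on $[-\frac1r,\frac1r]$. Up to this error, what remains of $I_0$ has density

$$\Big(\tfrac12|I_0|\,\mathbf 1_{[-1,1]}-3\gamma rN\psi\Big)+r\sum_{\text{blocks }e}\ \sum_{u\in e}\chi(\cdot+u/r).\tag7$$

The function $\psi$ is a mixture of the $\mathbf 1_{[-t,t]}$ with $\frac1{2r}\le t\le\frac34$. So the bracket is a profile for small $\gamma$. The even unimodal function $\chi$ is a mixture of centred uniform densities, and each block sums to zero. So each inner sum is a profile too.

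Take a measure with profile (7), and smooth it by replacing $x$ with $(1-2\eta)x+\eta\zeta$, where $\zeta$ is uniform on the zero-sum tuples in $[-1,1]^k$. The new measure has density $O_\eta(N)$. Its profile differs from (7) by $O(\eta N)$ in $L^1$, because (7) has total variation $O(N)$.

Discretize this measure and the partner laws of the items of $W$. Give each marked exact tuple the mass assigned to its values, divided by the expected number of marked exact tuples of the same kind with those values. All weights are $O_\eta(1/\ln\ln N)$.

Given its own code, the total weight at an item has variance $o(1)$. By Riemann summation, its mean is within $O(\eta)+o(1)$ of one, on average over the items. Scaling down at overloaded items leaves a fractional matching with expected deficiency $O(\eta N)$. Its pair weights are $o(1)$ by (R1). Apply the theorem and let $\eta\to0$.

Thus, for all but an $o(1)$ fraction of the reservoirs and marks, the largest matching has expected deficiency $o(N)$ in the free model. Its size changes by at most one when an item of $I_0$ changes, so the conditional failure probability is at most $e^{-\sqrt N}$. Now use (3) and (4). ∎

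*Proof of Theorem 1.* Suppose that no item is isolated. Reveal everything except the codes of the tails of the unbroken blocks of $M_2$, and reveal which of these blocks are usable. The first four steps use only this information.

First, take the sets $e_u$ as parts. By Lemma 8 they are disjoint, and no other item of a broken block is low.

Second, let $Q$ consist of the uncovered items of broken blocks and the uncovered poor items of $I_0\cup W$. Then $|Q|=o(N)$, and no item of $Q$ is low. For each item of $Q$, list its admissible sets whose other items are rich, uncovered and in $I_0$. Poor items exclude $o(\ln N)$ sets, by Lemma 10. Covered items exclude $O(1)$ sets, by (R1), since Lemma 8 allows only one $e_u$ to interfere. So each list has at least $c\ln N$ members.

After applying Lemma 4, each listed set meets $o(\ln N)$ sets from other lists. By Haxell's theorem [16], a graph whose vertices are divided into classes of size at least twice the maximum degree has an independent transversal. We can therefore cover $Q$ by disjoint listed sets.

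Third, add the sets of Lemma 11 that avoid all items covered so far. The uncovered items outside the unbroken blocks form a set $U$ of $o(N)$ rich items. Their values sum to zero for integers, and to an integer of size $o(N)$ for reals.

Fourth, we cut $U$ into bounded zero-sum pieces. Discard from the sample of $M_3$ the $o(N)$ blocks that are broken or contain a poor item. We shall make only $o(N)$ requests to Lemma 7 in all, so each can be met with unused blocks.

For reals, we first use Lemma 7(a) repeatedly with $s=\pm1$, taking the heads as a part and adding the tails to $U$, until $U$ has sum zero. Then, while $|U|>b$, choose $b$ items of $U$ whose sum has size at most $1.1R$. This is possible because a zero-sum list can be ordered so that no partial sum exceeds its largest absolute value. By Lemma 7(a), complete these items with $k$ heads to a zero-sum *piece*. Remove them from $U$ and add the $kr<b$ tails. When at most $b$ items remain, they form the last piece.

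The pieces contain $o(N)$ items in total, all rich. Each piece has size divisible by $k$ and at most $b+k$. By the bound on chains of length six, only one $e_u$ can break blocks in the options of a given item. Using Lemma 4, we can therefore give each item of each piece a list of $D$ disjoint options made of unbroken blocks, so that every block occurs in $o(D)$ lists.

We now absorb the pieces one at a time. For each item of the current piece, choose uniformly among its listed options that contain no inspected block, and inspect the tails. Repeat until all $r^2$ tails are good for the current states of all absorbers. The item and the $r$ heads then form a part. The blocks of a failed option stay intact.

The tails released by a piece sum to zero, and their number $g\le g_0$ is a multiple of $b$. Lemma 7(c) extends them to tuples $h$ accepted by $g$ different absorbers. For each of these, Lemma 7(b) provides $k$ blocks. Their heads form one part, and their tails $z(h')$ form $kr$ parts together with the entries of $h'$. The absorber exchanges $h'$ for $h$ and is again in $\mathcal G$.

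When all pieces are absorbed, each absorber splits into zero-sum $k$-sets, by the definition of a state. The remaining blocks complete the partition.

It remains to show that the lists do not run out. Fix a small $\theta>0$. Stop the process if some list has fewer than $D/2$ uninspected options. Stop it also if the conditional probability that the items are not regular exceeds $\theta/(2r)$. By Doob's inequality, this second event has probability $o(1)$.

By Lemma 9, given regularity of the other items, each tail of an uninspected usable block takes any value with probability $O(1/R)$. At most $g_0\sqrt\alpha\,R$ values fail to be good for some absorber. For small $\alpha$, an attempt therefore fails with probability at most $\theta$, conditionally on the past and on the chosen option.

Fix one list, and call an attempt a *hit* if it inspects one of the $rD$ blocks in that list. For an item $w$, let $t_w$ be the number of its options that contain such a block. Then $\sum_wt_w=o(D^2)$. Each attempt for $w$ is a hit with probability at most $2t_w/D$, and the expected number of attempts is at most two. After a first hit, $j-1$ further hits require $j-1$ failures. So, given the past, the number $X_w$ of hits made while serving $w$ satisfies

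$$\mathbb P(X_w\ge j)\le\frac{4t_w}D\,\theta^{j-1},\qquad\mathbb E\,(2\theta)^{-X_w}\le1+\frac{4t_w}{\theta D}.$$

The fixed list loses half its options only if $\sum_wX_w\ge D/(2r)$. This has probability at most

$$e^{o(D)}(2\theta)^{D/(2r)}\le N^{-2}$$

when $\theta$ is small in terms of $c_2$. A union bound covers all lists.

The constants are chosen in the order $\gamma,c_2,\theta,\alpha,\epsilon,\beta$. The probability that no item is isolated and the construction fails is at most $g_0\epsilon+o(1)$, and $\epsilon$ is arbitrary. Together with Lemma 2, this proves Theorem 1. ∎

*Proof of Theorem 2.* Let $\lambda$ again denote the original parameter, before the tags. By Lemma 2 we may assume $\lambda\ge\ln N-2\ln\ln N$, and then $\lambda\asymp q\ln N$.

There are at most $N^{rm}$ partitions, and each is perfect with true probability at most $N^kA^{-m}$. By Markov's inequality, $Z\le(C\lambda)^m$ whp.

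Conversely, the partition constructed above has at least $(1-4\gamma)m$ parts that are marked and have tag sum zero. Marks and tags are independent of the $a_i$. A fixed partition has this property with probability at most $2^m(\vartheta/q)^{(1-4\gamma)m}$. So whp either some item is isolated, in which case $Z=0$, or

$$Z\ge3^{-m}(q/\vartheta)^{(1-4\gamma)m}.$$

Since $\ln(q/\vartheta)\sim\ln\lambda$ and $\gamma$ can be arbitrarily small, the theorem follows. ∎

The two forms of number partitioning thus become unsolvable for different reasons. With two large parts, the boundary is reached when the entropy has been used up [3]. With parts of fixed size, a solvable instance in the critical window still has entropy $(1+o(1))\frac Nk\ln\ln N$. Its solutions disappear because a single number has no partners, and the rounding of the transition is the Poisson law of such numbers.

An isolated item can be found in time polynomial in the length of the input. In the integer ensemble, the decision problem is therefore answered correctly whp by a polynomial-time test, even inside the critical window. Our proof does not give an efficient way to find the partition, because the family $\mathcal G$ is defined by pruning a graph of exponential size. Whether the search problem is hard near this boundary remains open.

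---

[1] M. R. Garey and D. S. Johnson, *Computers and Intractability* (Freeman, 1979).

[2] I. P. Gent and T. Walsh, in *Proceedings of ECAI-96* (Wiley, 1996), p. 170.

[3] S. Mertens, Phys. Rev. Lett. **81**, 4281 (1998).

[4] C. Borgs, J. Chayes and B. Pittel, Random Struct. Alg. **19**, 247 (2001).

[5] H. Bauke, S. Mertens and A. Engel, Phys. Rev. Lett. **90**, 158701 (2003).

[6] A. Bovier and I. Kurkova, Random Struct. Alg. **30**, 505 (2007).

[7] B. Pittel, *Perfect partitions of a random set of integers*, arXiv:2210.00656.

[8] A. Johansson, J. Kahn and V. Vu, Random Struct. Alg. **33**, 1 (2008).

[9] J. Kahn, *Asymptotics for Shamir's problem*, arXiv:1909.06834; *Hitting times for Shamir's problem*, Trans. Amer. Math. Soc. **375**, 627 (2022).

[10] A. Müyesser and A. Pokrovskiy, *A random Hall–Paige conjecture*, arXiv:2204.09666.

[11] V. Rödl, A. Ruciński and E. Szemerédi, Combin. Probab. Comput. **15**, 229 (2006).

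[12] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, *A second moment proof of the spread lemma*, arXiv:2209.11347.

[13] S. Janson, T. Łuczak and A. Ruciński, *Random Graphs* (Wiley, 2000).

[14] P. Erdős and P. Tetali, Random Struct. Alg. **1**, 245 (1990).

[15] J. Kahn, Random Struct. Alg. **8**, 149 (1996).

[16] P. E. Haxell, Combin. Probab. Comput. **10**, 345 (2001).
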